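# A SHORT PROOF OF THE CHARACTERIZATION OF ROBUST ISOLATED CALMNESS IN CONIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Sun and Zhang showed that, at a local minimizer of a $C^2$-cone reducible program, the Karush-Kuhn-Tucker (KKT) solution mapping is robustly isolated calm exactly when the strict Robinson constraint qualification and the second order sufficient condition are satisfied. We prove their theorem in full from Taylor's formula, the inverse function theorem, compactness and elementary convex analysis. The proof uses no derivative of the metric projection or of the normal cone mapping, no theorem on second order optimality conditions, and no stability theorem for constraint systems. It also shows that only the sufficiency of the two conditions depends on reducibility.

**1. Introduction.** Throughout, $\mathcal X$ and $\mathcal Y$ are finite dimensional Euclidean spaces, $f:\mathcal X\to\mathbb R$ and $G:\mathcal X\to\mathcal Y$ are of class $C^2$, and $\mathcal K\subset\mathcal Y$ is nonempty, closed and convex. To each parameter $(a,b)\in\mathcal X\times\mathcal Y$ we attach the problem

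$$\min\ f(x)-\langle a,x\rangle\quad\text{s.t.}\quad G(x)+b\in\mathcal K. \tag{1}$$

With $L(x;y):=f(x)+\langle y,G(x)\rangle$, its KKT system is

$$\nabla_xL(x;y)=a,\qquad y\in\mathcal N_{\mathcal K}(G(x)+b). \tag{2}$$

Here $\mathcal N_{\mathcal K}(z)$ is the normal cone of convex analysis, which is empty for $z\notin\mathcal K$. We write $S_{\rm KKT}(a,b)$ for the set of solutions $(x,y)$ of (2).

The mapping $S_{\rm KKT}$ is isolated calm at a KKT point of the unperturbed problem if all nearby solutions of (2) lie within $O(\|(a,b)\|)$ of that point. It is robustly so if such solutions exist for all small $(a,b)$. Dontchev and Rockafellar [10] characterize the latter property at local minimizers of nonlinear programs. In [9, Theorem 24], Ding, Sun and Zhang treat all $C^2$-cone reducible sets, a class containing the second order cone and the positive semidefinite cone. They prove that, at a local minimizer, both properties are equivalent to the strict Robinson constraint qualification (SRCQ) together with the second order sufficient condition (SOSC).

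The proof in [9] draws on three bodies of theory. Calmness is tested by the graphical derivative criterion, using the formula of Bonnans, Cominetti and Shapiro [4] for the directional derivative of the projection onto $\mathcal K$. The necessity of the SOSC comes from the no-gap optimality conditions of [5] and the multipliers of an auxiliary conic program. Robustness comes from the Aubin property of the feasible set mapping, Berge's theorem, and two theorems of Robinson [19] on stationary points.

A second proof is due to Mohammadi, Mordukhovich and Sarabi [15], who allow the larger class of parabolically regular sets. It builds on the proto-differentiability of $\mathcal N_{\mathcal K}$ and the no-gap conditions from [16], and on the theory of noncritical multipliers. There are also versions of the theorem for nuclear norm regularization [8], Riemannian manifolds [2] and composite problems [17, Lemma 5.1]. More recently, Nghia and Pham [18] have studied convex composite problems by computing the kernel of the graphical derivative of the subdifferential. Every proof of the full theorem that we know passes through a generalized derivative of the projection or of the normal cone mapping.

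In this paper we prove the theorem without this machinery. The main change is in the order of the argument. In [9], the existence of perturbed solutions is deduced from the SOSC. We obtain existence first, from isolated calmness and local optimality, by minimizing a single penalty function (Proposition 6). The SOSC then follows by comparing two objective values in a slightly tilted problem (Proposition 9). Both steps are valid for every closed convex set. The converse is a direct limiting argument in coordinates in which $\mathcal K$ is a cone (Proposition 8).

The individual devices have precedents.

- Producing multipliers from a distance penalty is classical; see Burke [7].
- The principle that subregularity at a minimizer forces quadratic growth is developed for subdifferentials in [1, 12, 11]. Proposition 9 is a primal-dual instance of it.
- Proposition 8 combines the reduction approach of [6, Section 3.4.4] with the normalized sequences familiar from [19, 3].
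- Lemma 5(a) is an elementary form of an observation in [15, Theorem 3.5] and [18, Lemma 3.1]. Statements akin to Lemma 5(b) occur in [9, Proposition 14], [13] and [14].
- Lemma 7 is [9, Lemma 18], which we reprove with the same substitution.

Our contribution is the route through Propositions 6 and 9, and the self-contained proof that results.

Section 2 fixes the notation and records two elementary lemmas. Section 3 deals with the solvability of (2). Section 4 completes the proof of the characterization, which is stated as Theorem 10, and Section 5 contains closing remarks.

**2. Preliminaries.** We denote the closed unit ball by $\mathbb B$, the polar of a cone $C$ by $C^\circ$, the projection onto $\mathcal K$ by $\Pi_{\mathcal K}$, and the tangent cone to $\mathcal K$ at $z$ by $\mathcal T_{\mathcal K}(z)$. The support function of a set $Z$ is $\sigma(y,Z):=\sup_{z\in Z}\langle y,z\rangle$, with $\sup\emptyset=-\infty$. The second order tangent set $\mathcal T^2_{\mathcal K}(z,h)$ consists of those $w$ for which $\mathcal K$ contains points $z+t_kh+\frac12t_k^2w+o(t_k^2)$ along some sequence $t_k\downarrow0$.

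DEFINITION 1. *A set-valued mapping $\Psi$ between Euclidean spaces is isolated calm at the origin for $\bar q\in\Psi(0)$, with constant $\kappa>0$, if there are open neighborhoods $\mathcal U$ of $0$ and $\mathcal V$ of $\bar q$ such that*

$$\|q-\bar q\|\le\kappa\|p\|\quad\text{whenever } p\in\mathcal U\text{ and } q\in\Psi(p)\cap\mathcal V.$$

*It is robustly isolated calm if the neighborhoods can be chosen so that, in addition, $\Psi(p)\cap\mathcal V\ne\emptyset$ for all $p\in\mathcal U$.*

DEFINITION 2 ([6, Definition 3.135]). *The set $\mathcal K$ is $C^2$-cone reducible at $\bar z\in\mathcal K$ if it coincides near $\bar z$ with $\Xi^{-1}(\mathcal Q)$. Here $\mathcal Q$ is a pointed closed convex cone in a Euclidean space, and $\Xi$ is a $C^2$ mapping defined near $\bar z$ with $\Xi(\bar z)=0$ and $\Xi'(\bar z)$ onto.*

From now on we fix $(\bar x,\bar y)\in S_{\rm KKT}(0,0)$. Isolated calmness is always meant at the origin for $(\bar x,\bar y)$. Feasibility and local optimality refer to $(a,b)=(0,0)$ unless another parameter is named. Let $M:=\{y\mid(\bar x,y)\in S_{\rm KKT}(0,0)\}$ be the multiplier set, and let

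$$\mathcal C:=\{d\mid G'(\bar x)d\in\mathcal T_{\mathcal K}(G(\bar x)),\ f'(\bar x)d\le0\}$$

be the critical cone. The SRCQ and the SOSC are, respectively,

$$G'(\bar x)\mathcal X+\mathcal T_{\mathcal K}(G(\bar x))\cap\bar y^\perp=\mathcal Y, \tag{3}$$

$$\sup_{y\in M}\Big\{\langle d,\nabla^2_{xx}L(\bar x;y)d\rangle-\sigma\big(y,\mathcal T^2_{\mathcal K}(G(\bar x),G'(\bar x)d)\big)\Big\}>0\quad\forall\,d\in\mathcal C\setminus\{0\}. \tag{4}$$

None of these notions is affected by translating $x$, adding a constant to $f$, or translating $G$ and $\mathcal K$ by the same vector. In all proofs we therefore assume that $\bar x=0$, $f(0)=0$ and $G(0)=0$, and we put

$$\ell:=L(\cdot\,;\bar y),\qquad H:=\nabla^2\ell(0),\qquad A:=G'(0),$$

$$T:=\mathcal T_{\mathcal K}(0),\qquad N:=\mathcal N_{\mathcal K}(0)=T^\circ,\qquad D:=\operatorname{cl}(N+\mathbb R\bar y).$$

Then $\ell(x)=\frac12\langle x,Hx\rangle+o(\|x\|^2)$, and $\langle\bar y,\cdot\rangle\le0$ on both $\mathcal K$ and $T$. Since $f'(0)d=-\langle\bar y,Ad\rangle$, we have $\mathcal C=\{d\mid Ad\in T\cap\bar y^\perp\}$. The first equation in (2) becomes

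$$\nabla\ell(x)+G'(x)^*(y-\bar y)=a. \tag{5}$$

The closed convex cones $D$ and $T\cap\bar y^\perp$ are polar to each other, and a convex cone equals $\mathcal Y$ exactly when its polar is $\{0\}$. Hence the SRCQ is equivalent to

$$\ker A^*\cap D=\{0\}. \tag{6}$$

For every $y\in M$ we have $y-\bar y\in\ker A^*\cap D$. Thus the SRCQ gives $M=\{\bar y\}$, and under the SRCQ the SOSC is equivalent to

$$\langle d,Hd\rangle-\sigma\big(\bar y,\mathcal T^2_{\mathcal K}(0,Ad)\big)>0\quad\forall\,d\in\mathcal C\setminus\{0\}. \tag{7}$$

The first of our two standard lemmas is Fermat's rule for a distance penalty.

LEMMA 3. *Let $g:\mathcal X\to\mathbb R$ be of class $C^1$, let $\rho>0$, and let $x$ be an unconstrained local minimizer of $g+\rho\operatorname{dist}(G(\cdot)+b,\mathcal K)$. Put $z:=G(x)+b$. Then there is $y\in\mathcal N_{\mathcal K}(\Pi_{\mathcal K}(z))$ such that $\nabla g(x)+G'(x)^*y=0$, and $\|y\|=\rho$ if $z\notin\mathcal K$.*

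*Proof.* The function $\delta:=\operatorname{dist}(\cdot,\mathcal K)$ is convex and Lipschitz. Hence the convex function $d\mapsto g(x)+g'(x)d+\rho\,\delta(z+G'(x)d)$ differs from the penalty function at $x+d$ by $o(\|d\|)$. Its directional derivatives at $0$ are therefore nonnegative, so it is minimized at $0$. The convex sum and chain rules [20, Theorems 23.8 and 23.9] give $y\in\rho\,\partial\delta(z)$ with $\nabla g(x)+G'(x)^*y=0$. Finally, $\partial\delta(z)$ equals $\mathcal N_{\mathcal K}(z)\cap\mathbb B$ if $z\in\mathcal K$, and otherwise consists of the unit vector in the direction of $z-\Pi_{\mathcal K}(z)$ [21, Example 8.53]. □

The second says that a reducible set is locally a smooth image of its tangent cone.

LEMMA 4. *If $\mathcal K$ is $C^2$-cone reducible at $0$, then there is a $C^2$ diffeomorphism $\Theta$ between open neighborhoods of $0$ in $\mathcal Y$ such that $\Theta(0)=0$, $\Theta'(0)=I$, and $\Theta(p)\in\mathcal K$ if and only if $p\in T$.*

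*Proof.* Let $R$ be a linear right inverse of $J:=\Xi'(0)$, and put $\Gamma(z):=z+R(\Xi(z)-Jz)$. Then $\Gamma(0)=0$, $\Gamma'(0)=I$ and $J\Gamma=\Xi$. So $\Gamma$ is a local $C^2$ diffeomorphism which, near $0$, carries $\mathcal K$ onto the closed convex cone $J^{-1}(\mathcal Q)$. As $\Gamma'(0)=I$, these two sets have the same tangent cone at $0$, that is, $T=J^{-1}(\mathcal Q)$. Take $\Theta:=\Gamma^{-1}$. □

**3. The solvability of the perturbed KKT system.** In this section $\mathcal K$ is an arbitrary closed convex set. We first show that isolated calmness implies the SRCQ, and that the calmness estimate needs no restriction on the multiplier.

LEMMA 5. *Suppose that $S_{\rm KKT}$ is isolated calm with constant $\kappa$. Then:*

(a) *the SRCQ holds;*

(b) *for all sufficiently small $r>0$,*

$$\|(x,y-\bar y)\|\le\kappa\|(a,b)\|\quad\text{whenever }(x,y)\in S_{\rm KKT}(a,b),\ \|x\|\le2r,\ \|(a,b)\|\le r. \tag{8}$$

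*Proof.* (a) Let $v\in N+\mathbb R\bar y$. For small $t>0$ we have $\bar y+tv\in N$, so $(0,\bar y+tv)\in S_{\rm KKT}(tA^*v,0)$. Isolated calmness gives $\|v\|\le\kappa\|A^*v\|$. This inequality extends to $D$ by continuity, and (6) follows.

(b) Otherwise there are $(x_k,y_k)\in S_{\rm KKT}(a_k,b_k)$ with $(x_k,a_k,b_k)\to0$ that violate the estimate. By isolated calmness, $y_k$ eventually stays outside a fixed neighborhood of $\bar y$. Along a subsequence, $\lambda_k:=1/\|y_k-\bar y\|$ then has a finite limit $\lambda$, and $\lambda_k(y_k-\bar y)$ tends to a unit vector $v$.

Passing to the limit in $\lambda_ky_k\in\mathcal N_{\mathcal K}(G(x_k)+b_k)$ gives $v+\lambda\bar y\in N$, so $v\in D$. Multiplying (5) by $\lambda_k$ and passing to the limit gives $A^*v=0$. This contradicts (6). □

We now construct solutions of the perturbed problem. A minimizer of the penalty function below is a KKT point for a slightly different parameter. The estimate (8) then forces both penalty terms to vanish.

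PROPOSITION 6. *Suppose that $\bar x=0$ is a local minimizer and that $S_{\rm KKT}$ is isolated calm with constant $\kappa$. Then there is $r>0$ such that, for every sufficiently small $(a,b)$, some $(x,y)\in S_{\rm KKT}(a,b)$ has the following properties:*

(a) $\|(x,y-\bar y)\|\le\kappa\|(a,b)\|$;

(b) *$x$ minimizes $f-\langle a,\cdot\rangle$ over $\{x'\in r\mathbb B\mid G(x')+b\in\mathcal K\}$.*

*In particular, $S_{\rm KKT}$ is robustly isolated calm.*

*Proof.* Choose $r$ so that (8) holds and $f\ge0$ at all feasible points of $2r\mathbb B$. It suffices to take an arbitrary sequence $(a_k,b_k)\to0$ and find the required pair for all large $k$.

Choose positive numbers $\rho_k\to\infty$ with $\rho_k\|b_k\|\to0$. The function $\psi(x):=\max\{\|x\|-r,0\}^2$ is of class $C^1$. Let $x_k$ minimize

$$\varphi_k(x):=f(x)-\langle a_k,x\rangle+\psi(x)+\rho_k\operatorname{dist}(G(x)+b_k,\mathcal K)$$

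over $2r\mathbb B$. Then $\varphi_k(x_k)\le\varphi_k(0)\le\rho_k\|b_k\|\to0$. Since $\rho_k\to\infty$, every cluster point $\hat x$ of $\{x_k\}$ satisfies $G(\hat x)\in\mathcal K$ and $f(\hat x)+\psi(\hat x)\le0$. As $f(\hat x)\ge0$, this forces $\|\hat x\|\le r$. Consequently $\|x_k\|<2r$ for large $k$, and

$$a_k':=a_k-\nabla\psi(x_k)\to0,\qquad b_k':=\Pi_{\mathcal K}(G(x_k)+b_k)-G(x_k)\to0.$$

For large $k$, Lemma 3 provides $y_k$ with $(x_k,y_k)\in S_{\rm KKT}(a_k',b_k')$, where $\|y_k\|=\rho_k$ if $b_k'\ne b_k$. By (8), $(x_k,y_k)\to(0,\bar y)$. So eventually $\|x_k\|<r$ and $\|y_k\|<\rho_k$, which give $a_k'=a_k$ and $b_k'=b_k$, respectively.

Thus $(x_k,y_k)\in S_{\rm KKT}(a_k,b_k)$, and (a) follows from (8). Property (b) holds because $x_k$ belongs to the set described there, and $\varphi_k=f-\langle a_k,\cdot\rangle$ on that set. □

**4. The characterization of robust isolated calmness.** The theorem of [9] also involves the natural mapping

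$$F(x,y):=\big(\nabla_xL(x;y),\ G(x)-\Pi_{\mathcal K}(G(x)+y)\big).$$

Let $\Psi$ be either $S_{\rm KKT}$ or $F^{-1}$. Negating Definition 1, we see that $\Psi$ fails to be isolated calm exactly when there are $(x_k,y_k)\in\Psi(a_k,b_k)$ with

$$0<t_k:=\|(x_k,y_k-\bar y)\|\to0\quad\text{and}\quad(a_k,b_k)/t_k\to0. \tag{9}$$

LEMMA 7. *The mapping $S_{\rm KKT}$ is isolated calm if and only if $F^{-1}$ is.*

*Proof.* Since $y\in\mathcal N_{\mathcal K}(z)$ is equivalent to $\Pi_{\mathcal K}(z+y)=z$, we have

$$(x,y)\in S_{\rm KKT}(a,b)\iff F(x,y+b)=(a+G'(x)^*b,\,-b).$$

So the involution $(a,b,x,y)\mapsto(a+G'(x)^*b,\,-b,\,x,\,y+b)$ exchanges the graphs of $S_{\rm KKT}$ and $F^{-1}$. It moves a sequence satisfying (9) by $o(t_k)$, and hence preserves (9). □

The next proposition is the only step that requires reducibility.

PROPOSITION 8. *Suppose that $\mathcal K$ is $C^2$-cone reducible at $G(\bar x)$ and that the SRCQ and the SOSC hold. Then $\bar x$ is a local minimizer and $S_{\rm KKT}$ is isolated calm.*

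*Proof.* Take $\Theta$ from Lemma 4, and put $\theta:=\langle\bar y,\Theta(\cdot)\rangle$ and $B:=\nabla^2\theta(0)$. Note that $\nabla\theta(0)=\bar y$. For $h\in T$ and small $t>0$ we have $\Theta(th)\in\mathcal K$, so $\Theta''(0)(h,h)\in\mathcal T^2_{\mathcal K}(0,h)$. Hence $\langle h,Bh\rangle\le\sigma(\bar y,\mathcal T^2_{\mathcal K}(0,h))$, and (7) gives

$$q(d):=\langle d,Hd\rangle-\langle Ad,BAd\rangle>0\quad\forall\,d\in\mathcal C\setminus\{0\}. \tag{10}$$

*Local optimality.* Suppose that there are feasible points $x_k\to0$ with $f(x_k)<0$. Put $t_k:=\|x_k\|$ and pass to a subsequence along which $x_k/t_k\to d\ne0$. Write $G(x_k)=\Theta(p_k)$ with $p_k\in T$. Then $p_k/t_k\to Ad\in T$ and $f'(0)d\le0$, so $d\in\mathcal C$. By Taylor's formula,

$$0>f(x_k)=\ell(x_k)-\theta(p_k)=-\langle\bar y,p_k\rangle+\tfrac12t_k^2\,q(d)+o(t_k^2).$$

Since $\langle\bar y,p_k\rangle\le0$, this contradicts (10).

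*Isolated calmness.* Suppose that $(x_k,y_k)\in S_{\rm KKT}(a_k,b_k)$ satisfy (9). We may assume that $(x_k,y_k-\bar y)/t_k\to(d,v)\ne0$. Dividing (5) by $t_k$ and passing to the limit, we get

$$Hd+A^*v=0. \tag{11}$$

Write $G(x_k)+b_k=\Theta(p_k)$ with $p_k\in T$, so that $p_k/t_k\to h:=Ad\in T$. As $y_k\in\mathcal N_{\mathcal K}(\Theta(p_k))$, the point $p_k$ is a local maximizer of $\langle y_k,\Theta(\cdot)\rangle$ on the convex cone $T$. The gradient of this function at $p_k$ is

$$u_k:=\Theta'(p_k)^*y_k=\nabla\theta(p_k)+\Theta'(p_k)^*(y_k-\bar y).$$

It follows that

$$u_k\in N,\qquad\langle u_k,p_k\rangle=0,\qquad(u_k-\bar y)/t_k\to Bh+v. \tag{12}$$

In particular, $\langle\bar y,h\rangle=\lim\langle u_k,p_k/t_k\rangle=0$, so $d\in\mathcal C$. By (11) and (12),

$$q(d)=-\langle Bh+v,h\rangle=-\lim_{k\to\infty}\frac{\langle u_k-\bar y,p_k\rangle}{t_k^2}=\lim_{k\to\infty}\frac{\langle\bar y,p_k\rangle}{t_k^2}\le0.$$

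Thus $d=0$ by (10), and so $h=0$. Now (11) gives $A^*v=0$, while (12) gives $v=\lim(u_k-\bar y)/t_k\in D$. By (6), $v=0$. This contradicts $(d,v)\ne0$. □

For the necessity of the SOSC, we choose $b$ to make a given point on a critical ray feasible, and $a$ to tilt the objective toward that point. We then compare the point with the minimizer supplied by Proposition 6.

PROPOSITION 9. *Suppose that $\bar x=0$ is a local minimizer and that $S_{\rm KKT}$ is isolated calm with constant $\kappa$. Put $\varepsilon:=1/(2\kappa+\kappa^2\|H\|)$. Then*

$$\langle d,Hd\rangle-\sigma\big(\bar y,\mathcal T^2_{\mathcal K}(0,Ad)\big)\ge\varepsilon\|d\|^2\quad\forall\,d\in\mathcal C. \tag{13}$$

*In particular, the SOSC holds.*

*Proof.* Let $d\in\mathcal C$. If $\mathcal T^2_{\mathcal K}(0,Ad)$ is empty, there is nothing to prove. Otherwise let $w$ belong to it, and choose $t_k\downarrow0$ and $z_k=t_kAd+\frac12t_k^2w+o(t_k^2)\in\mathcal K$. Set

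$$a_k:=\varepsilon t_kd,\qquad b_k:=z_k-G(t_kd)=O(t_k^2).$$

Then $t_kd$ is feasible for the parameter $(a_k,b_k)$. For large $k$, let $x_k$ be the minimizer given by Proposition 6 for this parameter. By part (a) of that proposition,

$$\|x_k\|\le\kappa\varepsilon t_k\|d\|+O(t_k^2). \tag{14}$$

Using first $\langle\bar y,G(x_k)+b_k\rangle\le0$ and then part (b), we obtain

$$\begin{aligned}\ell(x_k)-\langle a_k,x_k\rangle&\le f(x_k)-\langle a_k,x_k\rangle-\langle\bar y,b_k\rangle\\&\le f(t_kd)-\langle a_k,t_kd\rangle-\langle\bar y,b_k\rangle\\&=\ell(t_kd)-\langle\bar y,z_k\rangle-\varepsilon t_k^2\|d\|^2.\end{aligned}$$

By (14), the left-hand side is at least

$$-\tfrac12\big(\kappa^2\|H\|+2\kappa\big)\varepsilon^2t_k^2\|d\|^2+o(t_k^2)=-\tfrac12\varepsilon t_k^2\|d\|^2+o(t_k^2).$$

Since $\langle\bar y,Ad\rangle=0$, the right-hand side equals

$$\tfrac12t_k^2\big(\langle d,Hd\rangle-\langle\bar y,w\rangle-2\varepsilon\|d\|^2\big)+o(t_k^2).$$

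Dividing by $\frac12t_k^2$ and letting $k\to\infty$, we find that $\langle d,Hd\rangle-\langle\bar y,w\rangle\ge\varepsilon\|d\|^2$. Taking the infimum over $w$ proves (13). □

These results together give the theorem of Ding, Sun and Zhang.

THEOREM 10 ([9, Theorem 24]). *Let $(\bar x,\bar y)\in S_{\rm KKT}(0,0)$, and let $\mathcal K$ be $C^2$-cone reducible at $G(\bar x)$. The following are equivalent:*

(i) *the SRCQ (3) and the SOSC (4) hold;*

(ii) *$\bar x$ is a local minimizer, and $S_{\rm KKT}$ is robustly isolated calm at the origin for $(\bar x,\bar y)$;*

(iii) *$\bar x$ is a local minimizer, and $S_{\rm KKT}$ is isolated calm at the origin for $(\bar x,\bar y)$;*

(iv) *$\bar x$ is a local minimizer, and $F^{-1}$ is isolated calm at the origin for $(\bar x,\bar y)$.*

*Proof.* Statement (ii) contains (iii), and (iii) implies (ii) by Proposition 6. Statements (iii) and (iv) are equivalent by Lemma 7. Statement (iii) implies (i) by Lemma 5(a) and Proposition 9. Finally, (i) implies (iii) by Proposition 8. □

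REMARK 1. The statement in [9] also assumes the Robinson constraint qualification $G'(\bar x)\mathcal X+\mathcal T_{\mathcal K}(G(\bar x))=\mathcal Y$. We have not used it. It follows from (3), and hence from each of (i)–(iv).

REMARK 2. The proof shows that (ii) $\Leftrightarrow$ (iii) $\Leftrightarrow$ (iv) $\Rightarrow$ (i) for every closed convex set $\mathcal K$. Moreover, (13) bounds the constant in the SOSC from below in terms of the calmness constant and $\|H\|$.

The remaining implication does need some assumption on $\mathcal K$. This can be seen from the epigraph of a fractional power, a familiar test case in second order analysis (cf. [15, Section 3]).

EXAMPLE 1. Let $\mathcal K=\{z\in\mathbb R^2\mid z_2\ge|z_1|^{3/2}\}$, and let $f(x)=x$ and $G(x)=(0,x)$ for $x\in\mathbb R$. Take $\bar x=0$ and $\bar y=(0,-1)$. Then $T\cap\bar y^\perp=\mathbb R\times\{0\}$, $A\mathcal X=\{0\}\times\mathbb R$ and $\mathcal C=\{0\}$, so (i) holds. For $a=0$ and $b=(s,0)$ with $s>0$, system (2) has the solution $x=s^{3/2}$, $y=(\frac32s^{1/2},-1)$. Letting $s\downarrow0$ shows that $S_{\rm KKT}$ is not isolated calm.

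**5. Conclusions.** The characterization of robust isolated calmness for $C^2$-cone reducible programs can be proved without second order generalized differentiation. At a local minimizer, one penalty minimization turns isolated calmness into the existence of perturbed solutions, and one comparison of objective values then yields the SOSC. The geometry of $\mathcal K$ enters only in the converse, through a change of coordinates. Our argument for that direction does not cover the parabolically regular sets of [15], and we leave open whether they admit an equally elementary treatment.
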